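# The Cauchy Law of Reservoir Conformal Prediction with Time-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir Conformal Prediction (ResCP) weights each past residual by a softmax of state similarities, multiplied by the reciprocal of its age. Its coverage theory treats the first factor alone. We determine what the product does as the temperature decreases. The weighted sample is approximated by a 1-stable Lévy process with drift $L$, where $L\le\log n$ is the entropy of the similarity weights and $n$ is the calibration size. The reservoir, the temperature and the law of the data enter only through $L$. Coverage remains consistent, but its error is Cauchy at scale $1/L$. The equal-tailed interval misses with probability at least $\alpha+(\alpha(2-\alpha)\log(2/\alpha-1)-o(1))/\log n$, even for i.i.d. residuals, although neither factor alone causes an error of this order. The reciprocal discount is critical: every slower power law removes the effect, and every faster one makes the method inconsistent. Lowering the two largest weights to the third largest reduces the marginal error to order $1/L^2$.

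## 1 Introduction

Conformal methods for time series reweight calibration residuals for two reasons. Residuals observed in similar situations are more informative, and recent residuals are less affected by drift. ResCP (Neglia et al., 2025) uses both ideas. It measures similarity through the states of an echo state network (ESN), and it divides the weight of a residual of age $j$ by $j$. This *harmonic discount*, called linear decay by its authors, is part of the configuration described in their experiments. It is absent from their theorem.

Each factor looks harmless, since each leaves an effective sample size that diverges. We ask what coverage one obtains from their product.

The two factors interact. At low temperature, similar states are rare, and their ages are roughly a multiple of the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a Poisson process. The harmonic discount has no time scale, so the weights become proportional to $1/\Gamma_1,1/\Gamma_2,\dots$, however rare the matches are. The first of these has infinite mean. Two bounded weighting schemes thus combine into a heavy-tailed one.

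We make this precise for nonlinear reservoirs and dependent residuals, with the following contributions.

- We approximate the weighted sample by a 1-stable process, with an error smaller than every power of $1/\log n$. The states need not have a density.
- We derive the limit law of the coverage and the exact first-order loss of marginal coverage. The constants depend only on the target levels.
- We show that the exponent one is a sharp threshold among power-law discounts.
- We give a tuning-free modification that removes the first-order loss.

## 2 Background and related work

Let $(r_t)_{t\in\mathbb Z}$ be the one-step residuals of a fixed point forecaster. At time $0$ we want an interval that contains $r_1$ with probability $1-\alpha$.

### 2.1 Weighted Conformal Prediction

The realized coverage of split conformal prediction has a Beta law for i.i.d. continuous scores (Vovk, 2012). It is asymptotically normal under weak dependence (Zhai et al., 2026). Barber et al. (2023) treat fixed recency weights. Similarity weights are analyzed by Guan (2023), Hore & Barber (2025) and Conrad et al. (2026), and for time series by Lee et al. (2025), Neglia et al. (2025) and Heurich et al. (2026). We know of no limit law for the product of the two kinds of weight.

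**Heavy-tailed weights.** Two lines of work are closest to ours. Pournaderi (2026) obtains stable limits for coverage under covariate shift with heavy-tailed likelihood ratios. He notes that at tail index one consistency survives without a polynomial rate. The Hilbert kernel regression estimate (Devroye et al., 1998) produces weights proportional to $1/\Gamma_k$ from spatial distances in an i.i.d. sample. Mitra & Sire (2021) computed their moments and the resulting risk of order $1/\log n$. In our setting the heavy tail arises from recurrence times of a dependent sequence, and we identify both the law and the mean of the coverage error at index one.

Our proofs borrow the Poisson approximation of rare returns (e.g., Hirata et al., 1999) and the series representation of stable laws (LePage et al., 1981). The limit above the threshold is the normalized stable subordinator (Lamperti, 1958; Pitman & Yor, 1997). Capping large weights is a standard device in importance sampling (Ionides, 2008).

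### 2.2 Echo State Networks and ResCP

An ESN with leak rate $l\in(0,1]$ maps the residual history to a state $h_t\in[-1,1]^D$ through
$$h_t=(1-l)h_{t-1}+l\tanh(W_xr_t+W_hh_{t-1}+b).\tag{1}$$
Let $u_t=h_t/\|h_t\|$, and let $\mu$ be its law. The softmax of cosine similarities at temperature $\tau$ corresponds to the kernel
$$K(u,u')=e^{(\langle u,u'\rangle-1)/\tau}=e^{-\|u-u'\|^2/2\tau}.$$
Write $K_j=K(u_0,u_{-j})$. For a discount $\gamma_1\ge\dots\ge\gamma_n>0$, ResCP uses
$$w_j=\frac{\gamma_jK_j}{\sum_{i=1}^n\gamma_iK_i},\qquad \widehat Q_p=\inf\Big\{r:\sum_{j=1}^nw_j\mathbf 1\{r_{1-j}\le r\}\ge p\Big\}.$$
The interval for $r_1$ is $\widehat C=[\widehat Q_\beta,\widehat Q_{1-\alpha+\beta}]$. The lower level $\beta$ is either $\alpha/2$ or is chosen to minimize the width. We work with exact weighted quantiles. The harmonic discount is $\gamma_j=1/j$.

## 3 Coverage with time-dependent weights

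### 3.1 Theoretical analysis

The reservoir and the residual process are fixed, $n\to\infty$, and $\tau=\tau_n$. Below, $C<\infty$, $\theta>0$ and $\lambda\in(0,1)$ are constants.

**Assumption 3.1 (Mixing).** The residuals are stationary, and their $\beta$-mixing coefficient at lag $m$ is at most $C\lambda^m$.

**Assumption 3.2 (Forgetting and non-degeneracy).**

(i) Two input histories that share their last $m$ values give states at distance at most $C\lambda^m$.

(ii) Almost surely, $\mathbb P(\operatorname{dist}(h_0,\mathbb Rv)\le s\mid r_{<0})\le Cs^\theta$ for all unit vectors $v$ and all $s>0$.

Part (i) is the echo state property with a rate. Part (ii) says that the newest residual moves the direction of the state. Section 4 verifies both for (1).

**Assumption 3.3 (Regularity).** The conditional distribution function $F(r\mid u)=\mathbb P(r_1\le r\mid u_0=u)$ is continuous in $r$, and $\sup_r|F(r\mid u)-F(r\mid u')|\le C\|u-u'\|^\theta$.

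This controls the bias of localization. It also makes $V=F(r_1\mid u_0)$ uniform and independent of $u_0$. We call
$$c_n=F(\widehat Q_{1-\alpha+\beta}\mid u_0)-F(\widehat Q_\beta\mid u_0)$$
the *realized coverage*.

**Definition 3.4 (Similarity entropy).** Set
$$\kappa=\int K(u_0,u)\,\mu(du),\qquad N=n\kappa,\qquad L=\int\frac{K(u_0,u)}{\kappa}\log\frac{N}{K(u_0,u)}\,\mu(du).$$

Thus $L$ is the population version of the Shannon entropy of the undiscounted weights $K_j/N$. Since $K\le1$, and by Jensen's inequality, $\log N\le L\le\log n$. We write $L_+=\max(L,1)$.

Call a sequence of nonnegative random variables $\Delta_n$ *negligible* if $\mathbb E\min(\Delta_n,1)=O(\log^{-k}n)$ for every $k$.

**Assumption 3.5 (Cooling).** Both $\tau_n$ and $1/N$ are negligible.

This quantifies the usual requirement that neighborhoods shrink while containing more and more points. It holds for every $\mu$ if $\tau_n=n^{-c}$ with $0<c<2/(D-1)$; see (4) below.

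Let $S$ be the spectrally positive 1-stable Lévy process with
$$\log\mathbb Ee^{i\xi S(v)}=v\int_0^\infty\big(e^{i\xi x}-1-i\xi x\mathbf 1\{x\le1\}\big)\frac{dx}{x^2}.$$

**Theorem 3.6 (Stable approximation).** *Under Assumptions 3.1–3.3 and 3.5, let*
$$\Xi(v)=\sum_{j=1}^n\frac{K_j}{\kappa j}\,\mathbf 1\{F(r_{1-j}\mid u_0)\le v\}.$$
*There are negligible numbers $\Delta_n$ and, for each $n$, a copy of $S$ on an enlarged probability space such that, with probability at least $1-\Delta_n$,*
$$X(v-\Delta_n)-\Delta_n\le\Xi(v)\le X(v+\Delta_n)+\Delta_n\quad\text{for all }v\in\mathbb R.\tag{2}$$
*Here $X(v)=Lv+S(v)$ on $[0,1]$, extended by its endpoint values. Moreover, $S$ is independent of a copy $(u',L',V')$ of $(u_0,L,V)$ that lies at negligible distance from it.*

Define $g(p)=p(1-p)\log\frac{1-p}{p}$, and let $\mathcal C$ be a standard Cauchy variable.

**Theorem 3.7 (Coverage under the harmonic discount).** *Under the same assumptions, let $\gamma_j=1/j$.*

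*(i) Suppose the possibly data-dependent level $\beta$ converges in probability to a measurable function of $u_0$ with values in $(0,\alpha)$. Then*
$$L\,\big(c_n-(1-\alpha)\big)\ \Longrightarrow\ \alpha(1-\alpha)\Big(\pi\,\mathcal C-\log\frac{1-\alpha}{\alpha}\Big).$$

*(ii) For fixed $\beta\in(0,\alpha)$,*
$$\mathbb P(r_1\notin\widehat C)=\alpha+\big(2g(\beta)+2g(\alpha-\beta)+o(1)\big)\,\mathbb E[L_+^{-1}].$$
*In particular, for $\beta=\alpha/2$,*
$$\mathbb P(r_1\notin\widehat C)\ \ge\ \alpha+\frac{\alpha(2-\alpha)\log(2/\alpha-1)-o(1)}{\log n}.\tag{3}$$

*(iii) For every $w\in(0,1)$, $\ \mathbb P(\max_jw_j>w)\sim\frac{1-w}{w}\,\mathbb E[L_+^{-1}]$.*

*(iv) The effective sample size $\mathrm{ESS}=1/\sum_jw_j^2$ satisfies $\mathrm{ESS}/L^2\Longrightarrow\frac2\pi\chi^2_1$.*

All proofs are in the Appendix. Part (i) extends the consistency of ResCP to its time-dependent weights and gives the exact rate.

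**Remark.** The typical effective sample size has order $L^2$, which would suggest a marginal error of order $L^{-2}$. Part (iii) explains why the error is larger. With probability of order $1/L$, a single recent match takes a fixed share of all the weight. When that share exceeds $1-\alpha$, the shortest interval over all $\beta$ is a single point. This happens with probability at least $(\alpha/(1-\alpha)-o(1))/\log n$.

### 3.2 Other discount schedules

**Theorem 3.8 (The exponent one is critical).** *Let Assumptions 3.1–3.3 and 3.5 hold, and let $\beta=\alpha/2$.*

*(i) Suppose $\sum_{j\le sn}\gamma_j\le Cs^\theta\sum_{j\le n}\gamma_j$ for all $n$ and $s\in(0,1)$. Then $|c_n-(1-\alpha)|$ and $|\mathbb P(r_1\notin\widehat C)-\alpha|$ are negligible. This covers $\gamma_j=j^{-a}$ for $0\le a<1$, and the ramp $\gamma_j=n+1-j$.*

*(ii) Let $\gamma_j=j^{-a}$ with $a>1$. Let $T$ be a stable subordinator of index $1/a$, and let $Q(p)=\inf\{v:T(v)\ge pT(1)\}$. Then $c_n\Longrightarrow Q(1-\alpha/2)-Q(\alpha/2)$, and*
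$$\mathbb P(r_1\notin\widehat C)\to2\,\mathbb EQ(\alpha/2)>\alpha.$$
*For $a=2$ this limit equals $\alpha+\frac1\pi\sqrt{\alpha(2-\alpha)}\,\log(2/\alpha-1)$.*

### 3.3 Capped weights

A slower discount also adapts more slowly to drift, so one may prefer to keep the harmonic one. Define *capped ResCP* by lowering the two largest weights to the third largest and renormalizing.

**Theorem 3.9.** *Under the assumptions of Theorem 3.7, capped ResCP with fixed $\beta\in(0,\alpha)$ satisfies $|\mathbb P(r_1\notin\widehat C)-\alpha|=O(\mathbb E[L_+^{-2}])$.*

## 4 Examples

**Proposition 3.10.** *Suppose that $\|W_h\|_2<1$ in (1), and that two entries of $W_x$ have distinct nonzero absolute values. Suppose that the residuals are bounded and have a uniformly bounded conditional density given their past. Then Assumption 3.2 holds.*

Take such a reservoir, i.i.d. uniform residuals, and $\tau_n=n^{-c}$ with $0<c<2/(D-1)$. Then all the assumptions hold, and $L$ has order $\log n$. For the equal-tailed 90% interval we obtain the following.

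| Weights | Miscoverage minus $0.1$ | Source |
|---|---|---|
| Similarity only | negligible | Theorem 3.8(i) |
| $1/j$ only | $O(\log^{-2}n)$ | Lemma C.1 |
| Similarity $\times\,1/j$ | $\sim0.559\ldots\times\mathbb E[L_+^{-1}]$, of order $1/\log n$ | Theorem 3.7(ii) |
| Similarity $\times\,1/j$, capped | $O(\log^{-2}n)$ | Theorem 3.9 |
| Similarity $\times\,1/j^2$ | $\to0.408\ldots$ | Theorem 3.8(ii) |

These are asymptotic statements, and we ran no experiments. Neglia et al. (2025) report approximately valid coverage with tuned hyperparameters at temperatures near $0.1$, where our theorems give no finite-sample bound. The third row concerns the discount $1/j$ printed in their paper. A linear ramp falls under Theorem 3.8(i).

## 5 Conclusion and future work

Similarity weights and recency weights cannot be analyzed separately. With the harmonic discount, their product lies at the boundary of consistency, and its coverage is governed by the entropy of the similarity weights. We have not determined the first-order marginal error of the width-minimizing interval. The crossover from fixed to vanishing temperature and the case of polynomial mixing also remain open.

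## References

- Barber, Candès, Ramdas, Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.*
- Berbee (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts.
- Carbery, Christ, Wright (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*
- Conrad, Isaev, Belomestny, Moulines, Samsonov (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
- Devroye, Györfi, Krzyżak (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.*
- Guan (2023). Localized conformal prediction. *Biometrika.*
- Heurich, Granz, Landgraf (2026). RareCP: regime-aware retrieval for efficient conformal prediction. arXiv:2605.08857.
- Hirata, Saussol, Vaienti (1999). Statistics of return times. *Comm. Math. Phys.*
- Hore, Barber (2025). Conformal prediction with local weights: randomization enables robust guarantees. arXiv:2310.07850.
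- Ionides (2008). Truncated importance sampling. *J. Comput. Graph. Statist.*
- Lamperti (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.*
- Lee, Xu, Xie (2025). Kernel-based optimally weighted conformal time-series prediction. arXiv:2405.16828.
- LePage, Woodroofe, Zinn (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.*
- Mitra, Sire (2021). Parameter-free statistically consistent interpolation: dimension-independent convergence rates for Hilbert kernel regression. Preprint.
- Neglia, Cini, Bronstein, Bianchi (2025). ResCP: reservoir conformal prediction for time series forecasting. arXiv:2510.05060.
- Pitman, Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*
- Pournaderi (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
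- Vovk (2012). Conditional validity of inductive conformal predictors. *ACML.*
- Zhai, Cheng, Wu (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

# Appendix

## A Proof of the stable approximation

Negligibility is preserved by sums, positive powers, and multiplication by powers of $\log n$. A variable whose conditional mean is negligible is itself negligible. We discard events of negligible probability, such as $\{N<2\}$, without further comment.

A *configuration* is a finite family of atoms $(x_i,v_i)$, with size $x_i\ge0$ and mark $v_i\in[0,1]$. Two random configurations are *close* if, after adding atoms of size zero and relabeling, both $\sum_i|x_i-x_i'|$ and $\max_i|v_i-v_i'|$ are negligible. This relation is transitive. It allows atoms of negligible total size to be deleted or inserted.

Set
$$m=\lceil\log^2n\rceil,\qquad R=\sqrt\tau\log n,\qquad\varepsilon=C(\sqrt D\,R)^\theta,\qquad B=\lceil\varepsilon^{-1/2}\rceil.$$
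Then $R$, $m/B$ and $B\varepsilon$ are negligible. By Assumption 3.2(ii), given $r_{<t}$, the direction $u_t$ falls within $R$ of a given unit vector with probability at most $\varepsilon$. The same assumption gives $\kappa=O(\tau^{\theta/2})$. Since $N\ge1$ with positive probability, $1/\tau$ grows at most polynomially in $n$, and $B=O(\sqrt n)$.

Write $\kappa(u)$ for the value of $\kappa$ at $u_0=u$. On a set $E$ of diameter at most $\sqrt\tau$ we have $\kappa(u)\ge e^{-1/2}\mu(E)$, so $\int_E\kappa(u)^{-1}\mu(du)\le e^{1/2}$. Cover the sphere, or a ball of radius $R$, by such sets. With Fubini's theorem this gives
$$\mathbb E\frac1\kappa=O(\tau^{-(D-1)/2}),\qquad\mathbb E\frac{\mu\{u:\|u-u_0\|\le R\}}{\kappa}=O(\log^Dn).\tag{4}$$

**Lemma A.1 (Poisson approximation).** *Let $\gamma$ be nonincreasing, with $\sum_{j\le n}\gamma_j\le1+\log n$. There is a copy $(u',\kappa',N',L',V')$ of $(u_0,\kappa,N,L,V)$ for which $\|u'-u_0\|$, $|\log(N'/N)|$, $|L'-L|$ and $|V'-V|$ are negligible, and the following holds. The configuration*
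$$\big(\gamma_jK_j/\kappa,\ F(r_{1-j}\mid u_0)\big)_{j\le n}$$
*is close to a configuration $\{(\gamma_jk/\kappa',v)\}$ in which, given $(u',V')$, the points $(j,k,v)$ form a Poisson process. Its intensity is the product of counting measure on $\{B+1,\dots,n\}$, the law of $K(u',\cdot)$ under $\mu$, and Lebesgue measure on $[0,1]$.*

*Proof.* We use Berbee's (1979) lemma. Given random elements $Y_1,Y_2$ of standard Borel spaces, one can construct a copy of $Y_2$ that is independent of $Y_1$ and differs from $Y_2$ with probability equal to their $\beta$-mixing coefficient.

**Step 1: recent lags.** Call a lag a *hit* if its direction lies within $R$ of the query direction. At every other lag $K_j\le e^{-(\log^2n)/2}$. Since $1/\kappa\le n$, the non-hits have negligible total size. Conditioning on $r_{<0}$ shows that some lag $j\le B$ is a hit with probability at most $B\varepsilon$. We may therefore delete the lags $j\le B$.

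**Step 2: the query.** Replace $(r_{1-m},\dots,r_1)$ by a copy independent of $r_{\le-B}$. The copy differs from the original with probability $O(\lambda^m)$. Extend it to a full history by sampling from the conditional law, and compute the primed quantities from this history.

By Assumption 3.2(ii), all of $h_0,\dots,h_{-n}$ have norm at least $\lambda^{m/2}$, except with probability $O(n\lambda^{m\theta/2})$. Assumption 3.2(i) then gives $\|u'-u_0\|\le\delta:=2C\lambda^{m/2}$. Moving one direction by $\delta$ multiplies kernel values, and hence $\kappa$, by a factor in $[e^{-\delta/\tau},e^{\delta/\tau}]$. It changes $L$ by $O(\delta/\tau^2)$ and $V$ by $O(\delta^\theta)$. Now $\delta$ decays faster than every power of $n$, while $1/\tau$ and the total size are polynomially bounded. So we may use the query $u'$, which is independent of all the remaining data.

**Step 3: independent blocks.** For $i\ge1$, let $I_i=\{j\le n:iB<j\le(i+1)B-2m\}$. The atom at lag $j>B$ has conditional mean size $\gamma_j$. Since $\gamma$ is nonincreasing, the lags outside the blocks have mean total size at most $(2m/B)(1+\log n)$. Delete them.

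Associate with $I_i$ the residuals at times $-(i+1)B+m+1,\dots,-iB$. These stretches are more than $m$ apart. Apply Berbee's lemma successively, and recompute the states as in Step 2. Outside an event of probability $O(n\lambda^m)$, no residual changes, and each direction moves by at most $\delta$. The new blocks are independent of each other and of $(u',V')$, and each has its original law.

Delete the non-hits. Replace the mark of each hit by $F(r_{1-j}\mid u_{-j})$, computed in the new block. This changes it by $O((R+\delta)^\theta)$. The new mark is uniform and independent of the direction at its own lag.

**Step 4: isolated hits.** Condition on $(u',V')$, and let $\varrho=\mu\{u:\|u-u'\|\le R\}\le\varepsilon$. Let $\Lambda_i$ be the intensity measure of the hits $(j,k,v)$ in block $i$, so that $|\Lambda_i|\le B\varepsilon$. Let $\Lambda_i^1\le\Lambda_i$ be the subprobability law of the hit on the event that there is exactly one.

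For a Poisson process with intensity $\Lambda_i$, the corresponding subprobability law is $e^{-|\Lambda_i|}\Lambda_i$. Couple the block with this process so that they consist of the same single point on the common part $e^{-|\Lambda_i|}\Lambda_i^1$. Do this independently over $i$. On either side, the mean size of the unmatched atoms is
$$\int x\,d\big(\Lambda_i-e^{-|\Lambda_i|}\Lambda_i^1\big)\le|\Lambda_i|\int x\,d\Lambda_i+\int x\,d(\Lambda_i-\Lambda_i^1)\le B\varepsilon\Big(1+\frac{\varrho}{\kappa'}\Big)\sum_{j\in I_i}\gamma_j,$$
where $x=\gamma_jk/\kappa'\le\gamma_j/\kappa'$. The last step uses that two given lags are both hits with probability at most $\varrho\varepsilon$, as one sees by conditioning on the past of the later one. By (4), the sum over $i$ has expectation $O(B\varepsilon\log^{D+1}n)$, which is negligible.

Finally, insert independent Poisson points for the non-hits and for the lags between blocks. Their total size is negligible by the bounds of Steps 1 and 3. ∎

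**Proof of Theorem 3.6.** Apply Lemma A.1 with $\gamma_j=1/j$. Replace each lag $j$ by an independent uniform $t\in(j-1,j]$. The sizes change by at most $1/B$ in mean total.

Next insert Poisson points with $t\in(0,B]$. Except with probability $B\varepsilon+1/n$, none of them is a hit and none has $t<1/n$. The other inserted points have mean total size at most $ne^{-(\log^2n)/2}\log(Bn)$. So the original configuration is close to
$$\Pi^*=\{(k/(\kappa't),v)\},$$
where $t$ now has Lebesgue intensity on $(0,n]$.

For fixed $k$, the size $x=k/(\kappa't)$ has intensity $(k/\kappa')x^{-2}\mathbf 1\{x\ge k/N'\}\,dx$. Hence, given $(u',V')$, the configuration $\Pi^*$ is Poisson with intensity
$$G(N'x)\,\frac{dx}{x^2}\,dv,\qquad G(s)=\frac1{\kappa'}\int K(u',u)\,\mathbf 1\{K(u',u)\le s\}\,\mu(du).$$
We have $G\le1$, with equality on $[1,\infty)$. When $N'\ge1$, Fubini's theorem gives
$$\int_0^1G(N'x)\,\frac{dx}x=L'.\tag{5}$$

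Add conditionally independent Poisson atoms with intensity $(1-G(N'x))x^{-2}\,dx\,dv$. All of them have size at most $1/N'$. The union $\Pi$ is Poisson with intensity $x^{-2}\,dx\,dv$ whatever the value of $(u',V')$, so it is independent of $(u',V')$. Let $S$ be the Lévy process with jumps $\Pi$, compensated on sizes at most one.

Let $X^*(v)$ be the total size of the atoms of $\Pi^*$ with mark at most $v$. By (5), $L'v+S(v)-X^*(v)$ is the compensated sum of the added atoms. It is a martingale in $v$ with variance at most $1/N'$, so its supremum norm is negligible by Doob's inequality. Closeness gives (2) with $X^*$ in place of $X$. Since $|L-L'|$ is negligible, (2) follows. ∎

## B Proofs for the harmonic discount

Fix $p\in(0,1)$. Let $q=1-p$ and
$$Z_v=S(v)-pS(1)=qS(v)-p\,(S(1)-S(v)).$$
A change of variables in the characteristic exponent gives $cS(v)\overset d=S(cv)-cv\log c$ for $c>0$. So $Z_v$ has Lévy density $qv\,x^{-2}$ for $x>0$ and $p(1-v)x^{-2}$ for $x<0$. Its drift is $p(1-v)\log p-qv\log q$. At $v=p$ the Lévy density is symmetric, and therefore
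$$Z_p\overset d=\pi pq\,\mathcal C-g(p).\tag{6}$$

**Lemma B.1.** *For numbers $\ell\to\infty$ and $\eta\to0$,*
$$\int_0^1\mathbb P\big(\ell(v-p)+Z_v<\eta\big)\,dv=p+\frac{2g(p)+o(1)}{\ell}.$$

*Proof.* We first show that, uniformly in $v$, as $s\to\infty$,
$$\mathbb P(Z_v\ge s)=\frac{qv}s+O(s^{-6/5}),\qquad\mathbb P(Z_v<-s)=\frac{p(1-v)}s+O(s^{-6/5}).\tag{7}$$
Split the jumps at absolute size $y=s^{3/4}$. The part without large jumps has mean $O(\log s)$, and its centered exponential moments at $\pm1/y$ are bounded. It therefore exceeds $s^{4/5}$ in absolute value with probability $O(e^{-s^{1/20}})$. Two or more large jumps occur with probability $O(s^{-3/2})$. A single large jump must pass the level $s\pm s^{4/5}$ in the relevant direction, and this gives (7).

Substitute $v=p+s/\ell$. The integral in the lemma, minus $p$ and multiplied by $\ell$, equals
$$\int_{-p\ell}^{q\ell}\big(\mathbb P(Z_{p+s/\ell}<\eta-s)-\mathbf 1\{s<0\}\big)\,ds.$$
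Fix $M$. The part over $|s|\le M$ converges to the mean of $-Z_p$ clipped to $[-M,M]$. By (6), that mean tends to $g(p)$ as $M\to\infty$. By (7), the rest equals
$$\int_M^{q\ell}\frac{p(q-s/\ell)}s\,ds-\int_M^{p\ell}\frac{q(p-s/\ell)}s\,ds+O(M^{-1/5})=g(p)+O(M/\ell)+O(M^{-1/5}).$$
Let $\ell\to\infty$ and $\eta\to0$, and then let $M\to\infty$. ∎

**Proof of Theorem 3.7.** Quantiles of a discrete law commute with nondecreasing maps, so
$$\hat v(p):=F(\widehat Q_p\mid u_0)=\inf\{v:\Xi(v)\ge p\,\Xi(1)\}.$$
Also, (2) implies $|\Xi(1)-X(1)|\le\Delta_n$, and we have $L\Delta_n\to0$.

**(i)** Suppose $p_n\to p(u_0)\in(0,1)$ in probability. Both $u_0$ and $u'$ have law $\mu$, so Lusin's theorem gives $p(u_0)-p(u')\to0$ in probability. Write $p=p(u')$ and $Z=S(p)-pS(1)$. The law of $(S,p)$ does not depend on $n$. By independence, $S$ is almost surely continuous at $p$.

For $\eta>0$, put $v_\pm=p_n+(-Z\pm\eta)/L$. Then (2) gives $\Xi(v_\pm)-p_n\Xi(1)=\pm\eta+o_{\mathbb P}(1)$. Since $\Xi$ is monotone,
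$$L\,(\hat v(p_n)-p_n)=-Z+o_{\mathbb P}(1).$$
Apply this at both endpoints. The increments of $S$ are exchangeable, so $L(c_n-(1-\alpha))$ converges in law to $(1-\alpha)S(1)-S(1-\alpha)$. Now use (6) and $g(1-\alpha)=-g(\alpha)$.

**(ii)** Fix $p$. Each of the events $\{r_1<\widehat Q_p\}$ and $\{r_1\le\widehat Q_p\}$ lies between $\{V<\hat v(p)\}$ and $\{V\le\hat v(p)\}$. Let $X'$ be $X$ with $L'$ in place of $L$. By (2), outside an event of negligible probability, these events lie between
$$\{X'(V'+\eta)-pX'(1)<-\eta\}\quad\text{and}\quad\{X'(V'-\eta)-pX'(1)<\eta\}$$
for a negligible number $\eta$.

The variables $V'$, $L'$ and $S$ are independent, and shifting $V'$ by $\eta$ changes its law by at most $\eta$ in total variation. Apply Lemma B.1 conditionally on $L'$. Outside an event of negligible probability we have $L'\ge\log\log n$. Negligible terms are $o(\mathbb E[L_+^{-1}])$, because $L\le\log n$. So both events have probability $p+(2g(p)+o(1))\mathbb E[L_+^{-1}]$.

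Taking $p=\beta$ and $p=1-\alpha+\beta$ proves the expansion. The bound (3) follows from $4g(\alpha/2)=\alpha(2-\alpha)\log(2/\alpha-1)$.

**(iii)** Let $x_{(1)}$ be the largest size in $\Pi$. Up to negligible probability, $\{\max_jw_j>w\}$ lies between two events of the form $\{x_{(1)}>w(L'+S(1))+\eta\}$ with $|\eta|$ negligible. Condition on $L'=\ell$. Let $J$ count the atoms of size $x>1$ that satisfy $x>w(\ell+S(1))+\eta$. The Mecke formula gives
$$\mathbb EJ=\int_1^\infty\mathbb P\big((1-w)x>w(\ell+S(1))+\eta\big)\,\frac{dx}{x^2}.$$
Since $\mathbb Ee^{-S(1)}<\infty$, the event $\{S(1)<-\ell/2\}$ has probability $O(e^{-\ell/2})$. Dominated convergence on its complement gives $\ell\,\mathbb EJ\to(1-w)/w$.

On that complement, for large $\ell$, the event of interest is $\{J\ge1\}$, and $J$ is at most the number of atoms larger than $w\ell/3$. This number is Poisson with mean $O(1/\ell)$. On the exceptional event, $J$ has exponentially small mean by the Cauchy–Schwarz inequality. The required probability is therefore $\mathbb EJ+O(\ell^{-2})$. Average over $L'$ as in (ii).

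**(iv)** We have $\Xi(1)/L\to1$ and $\sum_j(K_j/\kappa j)^2-\sum_\Pi x^2\to0$ in probability. Moreover,
$$\mathbb Ee^{-s\sum_\Pi x^2}=\exp\Big(-\int_0^\infty(1-e^{-sx^2})\frac{dx}{x^2}\Big)=e^{-\sqrt{\pi s}},$$
which is the Laplace transform of $\pi/(2\chi_1^2)$. ∎

## C Remaining proofs

**Proof of Theorem 3.8(i).** Normalize $\sum_j\gamma_j=1$ and apply Lemma A.1. The lags up to $\max(B,n/\sqrt{N'})$ carry a negligible share of $\sum_j\gamma_j$, so we may delete them. The other lags satisfy $\gamma_j\le1/j\le\sqrt{N'}/n$.

The total size with mark at most $v$ is then a compound Poisson process in $v$. Its conditional mean is $v$, up to a negligible error. Since $K^2\le K$, its conditional variance is at most $\sum_j\gamma_j^2/\kappa'\le1/\sqrt{N'}$. By Doob's inequality and closeness, $\sup_p|F(\widehat Q_p\mid u_0)-p|$ is negligible. Both claims follow, the second because $V$ is uniform. ∎

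**Proof of Theorem 3.8(ii).** Before normalization, the weights are the $a$-th powers of the harmonic weights at temperature $a\tau$. Raising the temperature increases $N$, so Assumption 3.5 holds at $a\tau$. Construct $\Pi^*\subset\Pi$ at that temperature.

The largest size is tight. After taking $a$-th powers, the total discrepancy in size between the sample and $\Pi^*$ therefore still tends to zero in probability. The atoms of $\Pi\setminus\Pi^*$ contribute at most $(N')^{1-a}/(a-1)$ in conditional mean. So the weighted distribution of the marks is at vanishing Lévy distance from $T(\cdot)/T(1)$, where
$$T(v)=\sum_{(x,v')\in\Pi,\ v'\le v}x^a.$$
This is a stable subordinator of index $1/a$, independent of $V'$. It is strictly increasing, so the quantiles converge. This proves the limit of $c_n$. By the symmetry $v\mapsto1-v$, the miscoverage tends to $2\mathbb EQ(p)$ with $p=\alpha/2$.

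Let $T_1,T_2$ be independent copies of $T(1)$. Put $Y=(T_2/T_1)^{1/a}$ and $c=(p/q)^{1/a}$, where $q=1-p$. Scaling gives $\mathbb P(Q(p)\le v)=\mathbb P(qv^aT_1\ge p(1-v)^aT_2)$, so $Q(p)\overset d=cY/(1+cY)$. Since $Y\overset d=1/Y$ and $p/q<c<1$,
$$2\,\mathbb EQ(p)=1-\mathbb E\frac{1-c^2}{1+c^2+c(Y+1/Y)}\ge\frac{2c}{1+c}>2p.$$
For $a=2$ we have $Y\overset d=|\mathcal C|$. Partial fractions give
$$\mathbb EQ(p)=\frac{c^2+\frac2\pi c\log(1/c)}{1+c^2}=p+\frac{\sqrt{pq}}{\pi}\log\frac qp.\qquad∎$$

The next lemma uses a swapping argument in the spirit of Barber et al. (2023).

**Lemma C.1.** *Let $w_1,\dots,w_k$ be fixed nonnegative weights with sum one. Let $V,V_1,\dots,V_k$ be i.i.d. uniform, and let $H(t)=\mathbb P(\sum_iw_i\mathbf 1\{V_i\le V\}<t)$. Then $|H(t)-t|\le9\sum_iw_i^2$ for $t\in[0,1]$.*

*Proof.* Let $A_i=\sum_{j\ne i}w_j\mathbf 1\{V_j\le V_i\}$. Swapping $V$ and $V_i$ gives $H(t)\le\mathbb P(A_i<t)\le H(t+w_i)$ for all real $t$. The intervals $[A_i,A_i+w_i)$ tile $[0,1)$, so for $t\in[0,1]$,
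$$\sum_iw_i\mathbf 1\{A_i<t-w_i\}\le t\le\sum_iw_i\mathbf 1\{A_i<t\}.$$
Let $W$ equal $w_i$ with probability $w_i$, and let $s=\mathbb EW=\sum_iw_i^2$. Taking expectations gives
$$\mathbb EH(t-W)\le t\le\mathbb EH(t+W).$$

Let $e=\sup_{t\in[0,1]}|H(t)-t|$ and $\zeta=\mathbb P(W>3s)\le1/3$. Suppose $t'=t+3s\le1$. Split the first inequality at $t'$ according to whether $W\le3s$. This gives
$$t'\ge(1-\zeta)H(t)+\zeta(t'-e)-s.$$
Hence $H(t)-t\le\frac92s+\frac12e$. This bound is trivial if $t'>1$. In the same way, the second inequality at $t-3s$ gives $t-H(t)\le\frac92s+\frac12e$. Thus $e\le9s$. ∎

**Proof of Theorem 3.9.** The third largest size is 1-Lipschitz in the sizes, and capping affects at most two atoms of each configuration. Capping therefore preserves closeness, and the capped sample is close to the capped $\Pi^*$.

By (5), the atoms of $\Pi^*$ of size at most one have a total size with conditional mean $L'$ and variance at most one. Capping removes at most $2$ from this total. So the capped total is at least $L'_+/2$, except with probability $O(\mathbb E[L_+^{-2}])$.

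The sizes in $\Pi\supset\Pi^*$ are $1/\Gamma_k$, where $\Gamma_k$ are unit-rate Poisson arrival times. For $k\ge3$ we have $\mathbb E\Gamma_k^{-2}=1/((k-1)(k-2))$. The capped sum of squared sizes thus has conditional mean at most
$$3\,\mathbb E\Gamma_3^{-2}+\sum_{k\ge4}\mathbb E\Gamma_k^{-2}=2.$$
Hence the normalized capped weights of $\Pi^*$ satisfy $\mathbb E\sum_iw_i^2=O(\mathbb E[L_+^{-2}])$.

Given $u'$ and the sizes, the marks and $V'$ are i.i.d. uniform. Apply Lemma C.1 at both endpoints, with negligible shifts of $V'$ and of the levels as in the proof of Theorem 3.7(ii). ∎

**Proof of Proposition 3.10.** The update (1) contracts the state by the factor $1-l+l\|W_h\|_2<1$. This gives part (i) of Assumption 3.2.

For part (ii), choose a unit vector $e\perp v$ supported on the two distinguished coordinates. Then $\operatorname{dist}(h_0,\mathbb Rv)\ge|\varphi(r_0)|$, where $\varphi(r_0)=\langle e,h_0\rangle$ with $h_{-1}$ held fixed. The function $\varphi$ is analytic. It is not constant, because $\varphi'$ is a nontrivial combination of two $\operatorname{sech}^2$ terms with different exponential decay rates.

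The triples $(e,h_{-1},r_0)$ range over a compact set. Cover it by finitely many product neighborhoods, on each of which $|\varphi^{(k)}|\ge c$ for some $k\ge1$ and $c>0$. On an interval where $|\varphi^{(k)}|\ge c$, the set $\{|\varphi|\le s\}$ has length at most $C_k(s/c)^{1/k}$ (see Carbery et al., 1999). The bound on the conditional density of $r_0$ completes the proof. ∎
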